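# Spectral Density Estimation Using Nonlinearly Sharpened Periodograms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A nonlinear form of periodogram sharpening is proposed for strictly stationary, zero-mean series with a finite $p$th moment and strong mixing coefficients $O(k^{-a})$. When $a(1-4/p)>3$, the estimate with bandwidth $h$ from $N$ observations has bias $O(h^a+N^{-2})$ and variance $O\{1/(Nh)\}$, with no smoothness assumption on the spectrum. For all $p>2$, all $a>p/(p-2)$, and any given number of bounded derivatives, a suitably tuned version attains the minimax rate of pointwise mean-squared error, up to a logarithm when $a(1-4/p)=1$. If $a(1-4/p)>2$ and $a$ exceeds the number of derivatives assumed, this rate is faster by a power of $N$ than that of every quadratic estimator.**

***Index Terms*—Bias reduction, data sharpening, minimax rate, spectral density estimation, strong mixing.**

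## I. Introduction

This correspondence asks how far the bias of a smoothed periodogram can be reduced without changing the order of its variance. Adapting the data sharpening method of [3], Yao and Lee [17] lowered the bias from $O(h^2)$ to $O(h^4)$ for spectra with four bounded derivatives. This gives a mean-squared error (MSE) of order $N^{-8/9}$. Their theorem treats the periodogram ordinates as independent exponential variables.

For actual series, the flat-top estimators of Politis and Romano [13] exploit any order of smoothness. The variance of such lag-window estimators is classical [12]. It is available under the mixing condition of Andrews [1], which for polynomial mixing reads $a(1-4/p)>3$, and under physical dependence [11]. Sharp adaptive estimation for Gaussian series is treated in [6], and recent corrections of finite-sample bias appear in [2] and [4]. In this literature, the attainable order of smoothing bias is set by the smoothness of the spectrum.

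We go beyond these results in three respects. First, under Andrews' condition, we construct a sharpened estimator whose order of bias is the *mixing exponent*, and whose variance has the usual order. Second, we find the minimax rate for every $p>2$ and $a>p/(p-2)$, with a logarithmic gap on one boundary. This range includes series with infinite fourth moments. Third, for $a(1-4/p)>1$, we determine exactly when quadratic estimators, including those of [13] and [17], miss that rate. For example, with four derivatives, twelve moments and $a=6$, the best quadratic estimator has worst-case MSE of order $N^{-8/9}$, while ours has $N^{-12/13}$. We are not aware of an earlier determination of these rates.

Section II recalls the linear methods. Section III constructs the new estimator, and Section IV describes its computation. The theorems are stated in Section V and illustrated in Section VI. Section VII concludes, and the Appendix contains the proofs.

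## II. Background

Let $x_0,\dots,x_{N-1}$ be observations of a real, zero-mean, strictly stationary series with autocovariances $\gamma_l$ and spectral density $f(\omega)=(2\pi)^{-1}\sum_l\gamma_l\cos l\omega$. We fix $\omega\in[0,\pi]$ and often omit it from the notation.

Write $I$ for the periodogram and $S$ for a kernel smoother with bandwidth $h$. The fully sharpened estimator of [17] is $S(2I-SI)$. Under the exponential model, with $f^{(4)}$ bounded, [17, Th. 1] gives

$$\mathrm{Bias}=O(h^4),\qquad \mathrm{Var}=O\{1/(Nh)\}.\tag{1}$$

We call an estimator *quadratic* if it equals $x^TGx$ for a nonrandom real symmetric matrix $G$. The estimator of [17] is quadratic, as are all lag-window and multitaper estimators with nonrandom tuning.

Our starting point is the trapezoidal estimator of [13]. Let $y_t$ be $x_t$ clipped to $[-T,T]$. Clipping is needed only when $a(1-4/p)\le1$; otherwise we take $T=\infty$. Put $\lambda(u)=\min\{1,(2-|u|)_+\}$, $h=1/m$, and

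$$\hat f=\frac1{2\pi}\sum_{|l|<2m}\lambda(l/m)\,\hat\gamma_l\cos l\omega,\qquad \hat\gamma_l=\frac1{N-|l|}\sum_{t=0}^{N-|l|-1}y_ty_{t+|l|}.\tag{2}$$

For $T=\infty$ its mean is $f_m$, where

$$f_k=\frac1{2\pi}\sum_l\lambda(l/k)\gamma_l\cos l\omega .\tag{3}$$

The part of $f$ missed by $f_m$ is thus the sum of $f_{2k}-f_k$ over $k=m,2m,4m,\dots$.

## III. Nonlinearly Sharpened Periodograms

For a segment length $k$, define

$$U_t=\frac1{\sqrt{2\pi k}}\sum_{l=0}^{k-1}y_{t+l}e^{-il\omega},\qquad V_t=2e^{-2ik\omega}U_{t+2k}+e^{-3ik\omega}U_{t+3k}.\tag{4}$$

The cross-periodogram of two such segments at offset $jk$ weights lag $l$ by $(1-|l/k-j|)_+$. For $u\ge0$ we have $\lambda(u/2)-\lambda(u)=(1-|u-2|)_++\frac12(1-|u-3|)_+$. Hence, for $T=\infty$,

$$\mathrm{Re}\,E(U_t\overline{V_t})=f_{2k}-f_k.\tag{5}$$

Averaging all these cross-periodograms would remove the bias at scale $k$, at a cost of order $k/N$ in variance. However, $U_t$ and $V_t$ are separated by $k$ time steps, so their values of moderate size contribute only about $k^{-a}$ to their covariance. Any larger covariance must come from rare large values, and these can be averaged at a much lower cost.

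Accordingly, for $\tau\ge1$, set

$$\tau_k=\tau(k/m)^{1/4},\qquad R_t=\max(|U_t|,|V_t|),\qquad z^+=z\,1\{|z|>\tau_k\}.$$

With $n=\lfloor N/4\rfloor$, the correction at scale $k$ is

$$\hat\theta_k=\mathrm{Re}\left[\frac1{N-4k+1}\sum_{t=0}^{N-4k}U_t\overline{V_t}\,1\{R_t>\tau_k\}+\frac1n\sum_{t=0}^{n-1}U_t^+\overline{V_{t+2n}^+}\right].\tag{6}$$

The second average compensates for the nonzero means created by thresholding. For powers of two $m\le M\le N/8$, the sharpened estimator is

$$\tilde f=\hat f+\sum_{k=m,2m,\dots,M/2}\hat\theta_k,\tag{7}$$

where the sum is empty if $M=m$.

Averaging over segments is familiar from [16], and telescoping a bias over dyadic levels from multilevel Monte Carlo [7]. The new ingredient is the selection of segments in (6).

## IV. Implementation Issues

The estimator is computed as follows.

1) Clip the data if required, and evaluate (2).
2) For $k=m,2m,\dots,M/2$, obtain (4) from the cumulative sums of $y_te^{-it\omega}$.
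3) Evaluate (6) and add the corrections as in (7).

The cost is $O(N\log N)$ operations per frequency.

When $a(1-4/p)>3$, no knowledge of $a$ or $p$ is required. Take $T=\infty$ and $\tau=1$, and let $M$ be the largest power of two not exceeding $N/8$. Write $\tilde f_m$ for (7), and put $\sigma_m=(m/N)^{1/2}\log N$. Following Lepskii [10], choose among $m=1,2,4,\dots,M$ by

$$\hat m=\min\{m:\ |\tilde f_m-\tilde f_{m'}|\le4\sigma_{m'}\text{ for all }m'\ge m\}.\tag{8}$$

## V. Theoretical Properties

Let $\alpha(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(x_t:t\le0)$ and $A'\in\sigma(x_t:t\ge k)$. For a fixed $B\ge1$, let $\mathcal P$ be the class of series satisfying the following:

A1) $\{x_t\}$ is strictly stationary, $Ex_0=0$, and $(E|x_0|^p)^{1/p}\le B$, where $2<p<\infty$;

A2) $\alpha(k)\le Bk^{-a}$ for $k\ge1$, where $a>p/(p-2)$;

A3) $\|f^{(s)}\|_\infty\le B$ for an integer $s\ge1$. We write $s=0$ when this condition is omitted.

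Put

$$a_2=a(1-2/p),\quad a_4=a(1-4/p),\quad s_1=\max(s,a),\quad s_2=\max(s,a_2-1).$$

Then $a_2>1$ and $a+a_4=2a_2$. The tuning parameters are subject to the following:

A4) $m\le M\le N/8$ are powers of two and $\tau\ge1$. If $a_4>1$, then $T=\infty$. If $a_4\le1$, then $T=N^{a/\{p(a+1)\}}$ and $M\le N^{1/(a+1)}$.

Let $\delta=N^{-a_2}$ if $a_4>1$ and $\delta=N^{-a_2/(a+1)}$ otherwise, and define

$$v(k)=\begin{cases}N^{-1},&a_4>3,\\ N^{-1}\log^3N,&a_4=3,\\ N^{-1}k^{3-a_4},&1<a_4<3,\\ N^{-1}k^2\log N,&a_4=1,\\ k^2\delta^2,&a_4<1.\end{cases}\tag{9}$$

In every case $k^2\delta^2\le v(k)$ for $1\le k\le N$. Below, $C$ and the constants implicit in $\asymp$ depend only on $p,a,s,B$.

We first record the behavior of the unsharpened estimator.

*Lemma 1:* Under A1)–A4),

$$|\mathrm{Bias}(\hat f)|\le C(h^{s_2}+m\delta),\qquad \mathrm{Var}(\hat f)\le C\left\{\frac1{Nh}+v(m)\right\}.\tag{10}$$

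If $a_4>2$, $h\to0$ and $Nh\to\infty$, then

$$\mathrm{Var}(\hat f)=\frac{\kappa f^2(\omega)}{Nh}+o\left(\frac1{Nh}\right),\tag{11}$$

where $\kappa=8/3$ for $0<\omega<\pi$ and $\kappa=16/3$ for $\omega\in\{0,\pi\}$.

Our main result replaces the exponent $s_2$ of $h$ by $a$.

*Theorem 1:* Under A1)–A4),

$$|\mathrm{Bias}(\tilde f)|\le C(\tau^2h^a+M^{-s_2}+M\delta),\tag{12}$$

$$\mathrm{Var}(\tilde f-\hat f)\le C\left\{\frac{\tau^{-8}}{Nh}+v(M)\right\}.\tag{13}$$

In particular, if $a_4>3$ and $M>N/16$, then, even for $s=0$,

$$|\mathrm{Bias}(\tilde f)|\le C(\tau^2h^a+N^{-2}),\qquad \mathrm{Var}(\tilde f)\le\frac C{Nh}.\tag{14}$$

If in addition $h\to0$, $Nh\to\infty$ and $\tau\to\infty$, however slowly, then $\mathrm{Var}(\tilde f)$ has the expansion (11).

In the last case sharpening causes no first-order inflation of the variance.

A Gaussian series with positive $f$ and bounded $f^{(4)}$ satisfies A2) with $a=4$, by (19) below, and has moments of all orders. For such a series, (14) with $\tau=1$ gives the orders in (1) for all bandwidths allowed in [17], without the exponential model.

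The next theorem shows that the resulting rates cannot be improved. Define $\rho=\min(\rho_1,\rho_2)$, where

$$\rho_1=\frac{s_1}{2s_1+1},\qquad \rho_2=\begin{cases}\dfrac{s_2}{2s_2+3-a_4},&a_4\ge1,\\[2mm] \dfrac{a_2s_2}{(a+1)(s_2+1)},&a_4<1.\end{cases}\tag{15}$$

*Theorem 2:* If $a_4\ne1$, then for all large $N$,

$$\inf_{F}\sup_{\mathcal P}E\{F-f(\omega)\}^2\asymp N^{-2\rho},$$

where the infimum is over all estimators. The rate is attained by $\tilde f$ with $\tau=1$, $m\asymp N^{\rho/s_1}$ and $M\asymp N^{\rho/s_2}$, taking $m=M$ when $s\ge a$. If $a_4=1$, the same holds with an extra factor $\log N$ in the upper bound.

*Theorem 3:* Let $a_4>1$ and $\rho_0=s_2/\{2s_2+\max(1,3-a_4)\}$. For all large $N$,

$$\inf_{F\text{ quadratic}}\ \sup_{\mathcal P}E\{F-f(\omega)\}^2\asymp N^{-2\rho_0}.$$

Moreover, $\rho_0<\rho$ if and only if $a_4>2$ and $a>s$.

Finally, the automatic rule (8) has the following guarantee.

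*Corollary 1:* Under A1) and A2) with $a_4>3$, for all large $N$ and with probability at least $1-C/\log N$,

$$|\tilde f_{\hat m}-f(\omega)|\le C(N^{-1}\log^2N)^{a/(2a+1)}.$$

## VI. Examples

Table I evaluates Theorems 2 and 3 for $s=4$, the smoothness assumed in [17].

**TABLE I. Order of the smallest worst-case MSE for $s=4$**

| $p$ | $a$ | $a_4$ | Quadratic estimators | All estimators (attained by $\tilde f$) |
|---|---|---|---|---|
| 12 | 6 | 4 | $N^{-8/9}$ | $N^{-12/13}$ |
| 8 | 5 | 2.5 | $N^{-8/9}$ | $N^{-10/11}$ |
| 8 | 4 | 2 | $N^{-8/9}$ | $N^{-8/9}$ |
| 8 | 3 | 1.5 | $N^{-16/19}$ | $N^{-16/19}$ |

In the first two rows, nonlinear sharpening improves on (1) by a power of $N$. The first row is unchanged if A3) is dropped. In the last row, no estimator attains the rate predicted by the exponential model. Theorem 2 also covers infinite fourth moments: for $p=3$, $a=6$ and $s=4$, the minimax MSE is of order $N^{-16/35}$.

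## VII. Concluding Remarks

For a polynomially mixing series, smoothing bias beyond order $h^a$ is carried by rare segments with large Fourier transforms. Correcting for these segments gives the minimax rate under A1)–A3), up to a logarithm when $a_4=1$. At $\omega=0$, the results apply to the long-run variance $2\pi f(0)$.

The tuning in Theorem 2 uses $p$, $a$ and $s$. The automatic rule is justified only for $a_4>3$, in probability, and it does not exploit A3). Numerical performance has not been examined here.

## Appendix: Proofs

*Tools:* Write $Q_Z(u)=\inf\{w\ge0:P(|Z|>w)\le u\}$. Besides the standard inequalities of Jackson, Bernstein and Rosenthal, we use three published results.

First, let $Z$ and $Z'$ be functions of $(x_t)_{t\le t_0}$ and $(x_t)_{t\ge t_0+d}$, respectively. Rio's covariance inequality [14, Th. 1.1] states that

$$|\mathrm{Cov}(Z,Z')|\le C\int_0^{\alpha(d)}Q_ZQ_{Z'}\,du.\tag{16}$$

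Under A2) it implies

$$|\mathrm{Cov}(Z,Z')|\le C\min\{d^{-a}\|Z\|_\infty\|Z'\|_\infty,\ d^{-a_2}\|Z\|_p\|Z'\|_p\}.\tag{17}$$

Second, let $X_l$ be a centered real function of $x_l$ with $\|X_l\|_p\le4B$, for $l=1,\dots,j$. Put $\sigma^2=\sum_{l,l'}|\mathrm{Cov}(X_l,X_{l'})|$ and $\beta=(a+1)p/(a+p)$. Under A2), Rio's Fuk–Nagaev inequality [14, Th. 6.2] gives, for every $r\ge1$ and $w>0$,

$$P\left(\Big|\sum_{l=1}^jX_l\Big|\ge4w\right)\le4\left(1+\frac{w^2}{r\sigma^2}\right)^{-r/2}+C_r\,j\,w^{-\beta}.\tag{18}$$

Third, for a Gaussian series, $\alpha(k)$ is at most the largest correlation between linear functions of $(x_t)_{t\le0}$ and $(x_t)_{t\ge k}$ [9]. Their covariance is unchanged when a trigonometric polynomial $g$ of degree less than $k$ is subtracted from $f$. Hence

$$\alpha(k)\le\inf_{\deg g<k}\|f-g\|_\infty/\min f.\tag{19}$$

We need one consequence of (16).

*Lemma 2:* Let $Z_1,\dots,Z_4$ be complex variables with $Q_{Z_i}\le Q$, where $Q$ is nonincreasing. Suppose that each is a function of either $(x_t)_{t\le t_0}$ or $(x_t)_{t\ge t_0+d}$, with $d\ge1$. Consider a product of moments in which each $Z_i$ occurs exactly once. Factorizing all its moments as if the two groups were independent changes it by at most $C\int_0^{d^{-a}}Q^4$.

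*Proof:* Put $e=d^{-a}$ and $D^4=e^{-1}\int_0^eQ^4$. A product of $j$ of the variables has quantile function at most $Q(u/4)^j$. By (16), monotonicity and Hölder's inequality, factorization changes a moment of order $j$ by at most $C\int_0^eQ^j\le CeD^j$. Any moment of order $j$, factorized or not, is at most $\int_0^1Q^j\le D^j$ in modulus. The total change is therefore at most $CeD^4$. ∎

*Effect of clipping:* Let $\mu=Ey_0$, and let $f_k^y$ be (3) with $\gamma_l$ replaced by $Ey_0y_l$. If $a_4>1$, then $\mu=0$ and $f_k^y=f_k$. Otherwise $|\mu|\le CT^{1-p}$ and $|Ey_0y_l-\gamma_l|\le CT^{2-p}=C\delta$. Since $a(1-1/p)=(a+a_2)/2>(a+1)/2$, in both cases

$$|\mu|\le C\min(\delta,N^{-1/2}),\qquad |f_k^y-f_k|\le Ck\delta.\tag{20}$$

We shall twice meet the integral

$$J(k)=k^2\int_0^{k^{-a}}u^{-1/a}\min(u^{-4/p},T^4)\,du.$$

Note that $1-1/a-4/p=(a_4-1)/a$. When $a_4\le1$, split the integral at $T^{-p}$ and use $N\delta^2=N^{(1-a_4)/(a+1)}$. For $k\le M$, this gives

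$$J(k)\le Ck^{3-a_4}\quad(a_4>1),\qquad J(k)+k^{3-a_4}\le CNv(k)\quad(a_4\le1).\tag{21}$$

The second bound uses $M\le N^{1/(a+1)}$.

*Proof of Lemma 1:* By (17), $|\gamma_l|\le C|l|^{-a_2}$ for $l\neq0$, so $|f_k-f|\le Ck^{1-a_2}$. The map $f\mapsto f_k$ is twice one Fejér mean minus another. It therefore has norm at most three for the supremum norm, and it reproduces trigonometric polynomials of degree $k$. Under A3), Jackson's inequality gives $|f_k-f|\le Ck^{-s}$. Thus

$$|f_k-f|\le Ck^{-s_2}.\tag{22}$$

As $E\hat f=f_m^y$, the bias bound follows from (20).

Write $\hat f=y^TGy$. The entries of $G$ are bounded by $C/N$ and vanish at distance $2m$ or more from the diagonal. Replacing $y$ by $z=y-\mu$ changes the standard deviation by at most $Cm|\mu|\le Cv(m)^{1/2}$. With $\Sigma$ the covariance matrix of $z$,

$$\mathrm{Var}(z^TGz)=2\,\mathrm{tr}\{(G\Sigma)^2\}+\sum G_{t_1t_2}G_{t_3t_4}\,\mathrm{cum}(z_{t_1},z_{t_2},z_{t_3},z_{t_4}).\tag{23}$$

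By (17), $\|\Sigma\|\le C$, so the first term is at most $C\|G\|_F^2\le Cm/N$.

For the second term, let $d$ be the largest gap between the four ordered indices. There are at most $CN\min(d+1,m)^2$ contributing quadruples for each $d$, because a gap $d\ge2m$ must separate the two pairs. Cumulants vanish for independent groups. Lemma 2, or Hölder's inequality if $d=0$, therefore bounds the cumulant by $C\int_0^{\min(1,d^{-a})}\min(u^{-4/p},T^4)\,du$. Summing over $d\le u^{-1/a}$ inside the integral bounds the second term by

$$\frac CN\left\{\int_{m^{-a}}^1u^{-3/a-4/p}\,du+J(m)\right\}.$$

The integral is $O(1)$, $O(\log 2m)$ or $O(m^{3-a_4})$ according as $a_4>3$, $a_4=3$ or $a_4<3$. With (21), this proves (10). It also shows that the cumulant term is $o(m/N)$ when $a_4>2$ and $m\to\infty$.

It remains to evaluate the trace in that case. Replacing $N-|l|$ by $N$ in (2) gives a matrix $G_0$ with $\|G-G_0\|_F=o(\sqrt{m/N})$. For $l=t'-t$,

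$$(G_0\Sigma)_{tt'}=\frac1{2\pi N}\sum_j\gamma_j\,\lambda\{(l-j)/m\}\,1\{0\le t'-j<N\}\cos\{(l-j)\omega\}.$$

Replace the product of the window and the indicator by $\lambda(l/m)$. In Frobenius norm, the matrix multiplying $\gamma_j$ changes by $O(\sqrt{m/N})$ uniformly in $j$, and by $o(\sqrt{m/N})$ for fixed $j$. Dominated convergence gives $\|G_0\Sigma-2\pi f(\omega)G_0\|_F=o(\sqrt{m/N})$. The first term of (23) is thus

$$\frac{2f^2(\omega)}N\sum_l\lambda^2(l/m)\cos^2l\omega+o(m/N).$$

Since $\int\lambda^2=8/3$, (11) follows. ∎

*Proof of Theorem 1:* We begin with the bias. Fix $k$, write $U=U_0$ and $V=V_0$, and put $z^-=z-z^+$. Then

$$U\overline V\,1\{R_0>\tau_k\}=U\overline V-U^-\overline{V^-}.$$

Minkowski's inequality gives $\|U\|_p+\|V\|_p\le C\sqrt k$. The two bounds in (17) yield

$$E(U^-\overline{V^-})=EU^-\,\overline{EV^-}+O(\tau_k^2k^{-a}),$$

$$E(U^+\overline{V_{2n}^+})=EU^+\,\overline{EV^+}+O(kN^{-a_2}).$$

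Moreover,

$$EU^-\,\overline{EV^-}-EU^+\,\overline{EV^+}=EU\,\overline{EV^-}-EU^+\,\overline{EV}=O(k|\mu|).$$

The calculation leading to (5) gives $\mathrm{Re}\,E(U\overline V)=f_{2k}^y-f_k^y$ for any $T$. Hence

$$E\hat\theta_k=f_{2k}^y-f_k^y+O\{\tau^2(k/m)^{1/2}k^{-a}+k\delta\}.$$

Summation over dyadic $k$ gives $|E\tilde f-f_M^y|\le C(\tau^2m^{-a}+M\delta)$. Now (20) and (22) prove (12).

We turn to the variance. Fix $r$ so large that $12/r+1/a<1$. Apply (18) to the real and imaginary parts of $\sqrt k(U-EU)$ and $\sqrt k(V-EV)$. Here $\sigma^2\le Ck$ by (17), and $|EU|+|EV|\le C$ by (20). Thus the quantile function $Q$ of $R_0$ satisfies

$$Q(u)\le C(u^{-1/r}+k^{1/\beta-1/2}u^{-1/\beta}).$$

The moment bound and the clipping also give $Q(u)\le C\sqrt k\min(u^{-1/p},T)$. Therefore $Q(u)\le C\{u^{-1/r}+H(u)\}$, where

$$H(u)=\begin{cases}k^{1/\beta-1/2}u^{-1/\beta},&u>k^{-a},\\ \sqrt k\min(u^{-1/p},T),&u\le k^{-a}.\end{cases}$$

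The variable $R_0^+$ has quantile function $Q_+=Q\,1\{Q>\tau_k\}$. Where $H(u)\ge u^{-1/r}$, use $Q_+\le CH$. Elsewhere, use $Q_+^4\le\tau_k^{-8}Q^{12}$. This gives

$$Q_+^4(u)\le C\{\tau_k^{-8}u^{-12/r}+H^4(u)\}.\tag{24}$$

Every summand in (6) is a product of two variables whose quantile functions are at most $Q_+$. Consider two summands of the same average whose indices differ by $d$. If $d<8k$, their covariance is at most $C\int_0^1Q_+^4$ in modulus.

If $d\ge8k$, the bound improves to $C\int_0^{d^{-a}}Q_+^4$. For the first average, this is Lemma 2 applied at a gap of length at least $d/2$. For the second, the variables $U_t^+$, $U_{t+d}^+$, $V_{t+2n}^+$ and $V_{t+d+2n}^+$ are separated by three gaps, each at least $d/2$ because $d<n$. Apply Lemma 2 at each gap in turn. Both terms of the covariance then lie within the stated bound of the product of the four means.

Summing over $d$ gives

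$$\mathrm{Var}(\hat\theta_k)\le\frac CN\int_0^1(k+u^{-1/a})Q_+^4(u)\,du.$$

Insert (24) and split the integral at $k^{-a}$ to obtain

$$\mathrm{Var}(\hat\theta_k)\le\frac CN\left\{k\tau_k^{-8}+k^{4/\beta-1}\int_{k^{-a}}^1u^{-4/\beta}\,du+J(k)\right\}.\tag{25}$$

The first term in braces equals $\tau^{-8}m^2/k$. Since $4/\beta-1=(3-a_4)/(a+1)$, the second is $O(k^{(3-a_4)/(a+1)})$, $O(\log2k)$ or $O(k^{3-a_4})$ according as $a_4>3$, $a_4=3$ or $a_4<3$. The third is bounded by (21).

Now add the standard deviations over $k=m,2m,\dots,M/2$. The first terms contribute at most $C\tau^{-4}\sqrt{m/N}$. The bounds on the others decrease geometrically if $a_4>3$ and increase geometrically if $a_4<3$. If $a_4=3$, there are at most $\log_2N$ of them, each at most $C(N^{-1}\log N)^{1/2}$. In every case they contribute at most $Cv(M)^{1/2}$, which proves (13).

If $a_4>3$, then $s_2\ge a_2-1>2$ and $v(M)=1/N$. The remaining assertions follow from (12), (13), Lemma 1 and the triangle inequality for standard deviations. ∎

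*Proof of Theorem 2 (upper bound):* Let $m$ and $M$ be the largest powers of two not exceeding $N^{\rho/s_1}$ and $N^{\rho/s_2}$. Since $s_2\ge a_2-1$,

$$2s_2+3-a_4\ge a+1,\qquad \rho_2/s_2\le1/(a+1).\tag{26}$$

Also $s_1\ge s_2$, so A4) holds for large $N$.

The inequality $\rho\le\rho_1$ gives $m/N\le N^{-2\rho}$. The inequalities $\rho\le\rho_2$ and $\rho<1/2$ give $v(m)\le v(M)\le CN^{-2\rho}$, with an extra $\log N$ if $a_4=1$. Furthermore, $M^{-s_2}\le CN^{-\rho}$ and $M^2\delta^2\le v(M)$.

If $s\ge a$, then $m=M$ and Lemma 1 gives the result. Otherwise $m^{-a}\le CN^{-\rho}$, and it follows from Lemma 1 and Theorem 1.

*Proof of Theorem 2 (lower bound):* We use the two-point method [15, Ch. 2]. If two laws of the sample have total variation distance at most $1/2$, and their values of $f(\omega)$ differ by $\Delta$, then every estimator has MSE at least $\Delta^2/16$ under one of them. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices. Below, $\eta>0$ is a sufficiently small constant.

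Put

$$\Phi_j(u)=\Big|\frac1j\sum_{l=0}^{j-1}e^{ilu}\Big|^2,\qquad \Psi_j(u)=\frac{\Phi_j(u-\omega)+\Phi_j(u+\omega)}2.$$

Then $\Psi_j$ has degree less than $j$, $\Psi_1=1$, and

$$0\le\Psi_j\le1,\quad \Psi_j(\omega)\ge\tfrac12,\quad \int_{-\pi}^{\pi}\Psi_j^2\le\frac{2\pi}j,\quad \|\Psi_j^{(s)}\|_\infty\le j^s.\tag{27}$$

*Step 1: the exponent $\rho_1$.* Let $k=\lceil N^{1/(2s_1+1)}\rceil$. Compare the Gaussian series with spectra $\eta$ and $\eta(1+\eta k^{-s_1}\Psi_k)$. By (19), the second has $\alpha(l)\le\eta k^{-a}$ for $l<k$ and $\alpha(l)=0$ for $l\ge k$. By (27), both belong to $\mathcal P$. If their covariance matrices are $\Sigma_0\le\Sigma_1$, the divergence of the second law from the first is at most

$$\tfrac14\|\Sigma_0^{-1}\Sigma_1-\mathrm{Id}\|_F^2\le\tfrac14\eta^2Nk^{-2s_1-1}\le\tfrac14\eta^2.$$

The separation is of order $k^{-s_1}\asymp N^{-\rho_1}$.

*Step 2: series made of bursts.* Rare long excursions are a classical source of counterexamples under mixing; see [5] and [8]. The idea of superposing scales to obtain an uncorrelated series, used in Step 3, is due to Herrndorf [8].

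A *burst type* consists of a length $j$, an intensity $\nu$, and a centered random vector $(\xi_0,\dots,\xi_{j-1})$ with $|\xi_l|\le A$. At each integer time, start an independent Poisson($\nu$) number of independent copies of this vector. Add the bursts of finitely many independent types to independent Gaussian white noise with spectrum $\eta$.

The resulting series is strictly stationary and centered. Each type adds $(2\pi)^{-1}\nu E|\sum_l\xi_le^{-ilu}|^2$ to the spectrum. With sums taken over types,

$$E|x_0|^p\le C\Big\{\Big(\eta+\sum\nu jA^2\Big)^{p/2}+\sum\nu jA^p\Big\},\qquad \alpha(l)\le3\sum_{j>l}\nu j.\tag{28}$$

The first bound is Rosenthal's inequality for compound Poisson sums. For the second, delete the bursts that meet both $\{t\le0\}$ and $\{t\ge l\}$. This makes the past and future independent, and alters the series with probability at most $\sum_{j>l}\nu j$.

We use shapes $\xi_l=A\psi_l\cos(l\omega+\Theta)$, with $\Theta$ uniform on $[0,2\pi]$. A *box* has $\psi_l=1$. A *Haar burst* has $\psi_l=1$ on its first half and $\psi_l=-1$ on its second. Since $\Phi_j(u)=\Phi_{j/2}(u)\cos^2(ju/4)$, their contributions to the spectrum are, respectively,

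$$\frac{\nu A^2j^2}{4\pi}\Psi_j\qquad\text{and}\qquad\frac{\nu A^2j^2}{4\pi}(\Psi_{j/2}-\Psi_j).\tag{29}$$

*Step 3: the exponent $\rho_2$ for $a_4\ge1$.* Let $k$ be the largest power of two not exceeding $N^{1/(2s_2+3-a_4)}$. Take Haar bursts of lengths $j=2,4,\dots,k$ and boxes of length $j=k$, with

$$\nu_j=\eta j^{-a-1},\qquad A_j^2=j^{2a/p}(j/k)^{a_2-1}.$$

Then $\nu_jA_j^2j^2=\eta k^{1-a_2}$ for every $j$. The contributions (29) telescope, so the spectrum is constant. Also,

$$\sum\nu_jjA_j^2\le C\eta,\qquad \sum\nu_jjA_j^p=\eta\sum(j/k)^{(a_2-1)p/2}\le C\eta,\qquad \sum_{j>l}\nu_jj\le C\eta l^{-a}.$$

Thus (28) gives A1) and A2).

For the alternative, multiply the intensity of the boxes by $1+\epsilon$, where $\epsilon^2=k^{a+1}/N\le1$ by (26). Conditions A1) and A2) persist. The spectrum increases by $\eta\epsilon k^{1-a_2}\Psi_k/(4\pi)$. The quantity

$$\epsilon k^{1-a_2}=(k^{3-a_4}/N)^{1/2}$$

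is at most $k^{-s_2}$ and is of order $N^{-\rho_2}$. Hence A3) holds by (27), and the separation is of order $N^{-\rho_2}$.

Only bursts starting at fewer than $2N$ sites affect the sample. The divergence of Poisson($\nu(1+\epsilon)$) from Poisson($\nu$) is at most $\nu\epsilon^2$. The divergence between the sample laws is therefore at most $2N\nu_k\epsilon^2=2\eta$.

*Step 4: the exponent $\rho_2$ for $a_4<1$.* Let $k$ be the largest power of two not exceeding $N^{1/(a+1)}$. Let $j$ be the largest power of two not exceeding $k^{a_2/(s_2+1)}$, so that $j\le k$. Use a single type of length $k$, with $\nu=\eta k^{-a-1}$ and $A=k^{a/p}$. Its shape consists of $k/j$ consecutive boxes of length $j$ with independent phases.

By (28), A1) and A2) hold. The bursts add $\eta jk^{-a_2}\Psi_j/(4\pi)$ to the spectrum. Here $jk^{-a_2}$ is at most $j^{-s_2}$, which gives A3), and is of order $N^{-\rho_2}$. The sample equals the white noise alone except with probability at most $2N\nu\le C\eta$. Comparison with that white noise completes the proof. ∎

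*Proof of Theorem 3:* Lemma 1 with $m\asymp N^{\rho_0/s_2}$ gives the upper bound. If $a_4\le2$, then $\rho_0=\rho_2=\rho$, and Theorem 2 gives the lower bound.

Suppose $a_4>2$, and put $k=\lceil N^{1/(2s_2+1)}\rceil$. In Step 2 above, use a single type of box, with length $k$, $\nu=\eta k^{-a-1}$ and $A^2=k^{2a/p+a_2-1-s_2}\le k^{2a/p}$. By (27)–(29), the series belongs to $\mathcal P$ and has spectrum $\eta+\eta k^{-s_2}\Psi_k/(4\pi)$.

For $F=x^TGx$, put $W(u)=\sum_{t,t'}G_{tt'}e^{i(t-t')u}$. Then $EF=\int Wf$. The Cauchy–Schwarz inequality on each diagonal of $G$ gives $\int W^2\le2\pi N\|G\|_F^2$. Conditioning on the bursts shows that

$$\mathrm{Var}(F)\ge2(2\pi\eta)^2\|G\|_F^2\ge\frac{4\pi\eta^2}N\int W^2.$$

If $\int W^2\ge k/(32\pi)$, the variance is at least $\eta^2k/(8N)$. Otherwise (27) gives $|\int W\Psi_k|\le1/4$, while $\Psi_k(\omega)\ge1/2$. The biases under this series and under the white noise alone then differ by at least $\eta k^{-s_2}/(16\pi)$. In either case the worst-case MSE is at least $C^{-1}N^{-2\rho_0}$.

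Finally, $a_4>2$ implies $\rho_2>\rho_0$. In that case $\rho_1>\rho_0$ holds exactly when $s_1>s_2$, that is, when $a>s$. ∎

*Proof of Corollary 1:* By (14), Chebyshev's inequality and a union bound, all candidates satisfy $|\tilde f_m-E\tilde f_m|\le\sigma_m$ with probability at least $1-C/\log N$. Again by (14), for large $N$ there is a candidate $m_0\asymp(N/\log^2N)^{1/(2a+1)}$ such that $|\mathrm{Bias}(\tilde f_m)|\le\sigma_m$ for all $m\ge m_0$.

On the stated event, $m_0$ passes the test in (8), so $\hat m\le m_0$. Therefore

$$|\tilde f_{\hat m}-f|\le|\tilde f_{\hat m}-\tilde f_{m_0}|+|\tilde f_{m_0}-f|\le6\sigma_{m_0},$$

which is the asserted bound. ∎
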